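# Landscape and Convergence Analysis for Orthonormal Deep Linear Neural Networks Without a Free Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthonormal neural networks are often trained with every weight matrix constrained, whereas the existing convergence guarantee for their linear version leaves one layer free. We ask when that layer can be dispensed with, and answer in terms of the widths $d_0,\dots,d_N$. With every layer orthonormal, the squared loss on whitened data has no spurious local minima unless all widths are equal. Spurious minima are absent for *every* convex loss exactly when there is no bottleneck and $\sum_i|d_i-d_{i-1}|\ge d_0+d_N$. We also determine the widths for which all saddles are strict, which gives global convergence of Riemannian gradient descent from almost every initialization. For a teacher of maximal rank, the local rate is linear if the teacher has no more unit singular values than the widths force. Otherwise the loss decays as $\Theta(t^{-2})$ for almost every nearby initialization. Thus the free layer is unnecessary for local linear convergence to a generic teacher, but no choice of widths replaces it for an orthogonal teacher.

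## I. Introduction

Orthonormal weight matrices are used in deep learning to keep signals and gradients at a stable scale [2] and to control the Lipschitz constant of a network [3]. The constraint can be imposed through a penalty [3] or through Riemannian optimization [4], and it is commonly applied to all layers.

The theory covers different models. Qin, Tan and Zhu [1] prove local linear convergence of Riemannian gradient descent (RGD) for a linear network with one unconstrained layer, and describe that layer as crucial. They point out that the product would otherwise be orthonormal. Ablin [5] constrains every layer but takes them all square, in which case training reduces to that of a single layer. The landscape results in [6]–[9] concern unconstrained layers.

However, a product of orthonormal layers need not be orthonormal when the widths rise and then fall. A change of width might therefore do the work of the free layer. In this paper, we ask for which widths, losses and teachers it does.

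**Our contribution.** We treat all depths and widths. Theorem 1 classifies the landscapes through three integers computed from the widths. Its main tool is Lemma 3: wherever the product has spectral norm below one, the constraints can be removed locally by changing bases in the hidden layers. Theorems 2 and 3 give an exact criterion for linear convergence, and the exact order of convergence when the criterion fails. Theorem 4 gives global convergence when all saddles are strict.

**Notation.** We write $\|\cdot\|$ for the spectral norm of a matrix and the Euclidean norm of a vector, and $\|\cdot\|_F$ for the Frobenius norm, also for tuples of matrices. A matrix is *orthonormal* if its rows or its columns are. We let $m(P)$ be the number of singular values of $P$ equal to one. The *unit ball* is $\{P:\|P\|\le1\}$. Mirsky's inequality states that $\sum_j(\sigma_j(A)-\sigma_j(B))^2\le\|A-B\|_F^2$.

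## II. Riemannian Gradient Descent for Fully Orthonormal Networks

**Problem statement.** Let $\mathcal S$ be the compact manifold of tuples $\mathrm W=(W_1,\dots,W_N)$ in which every $W_i\in\mathbb R^{d_i\times d_{i-1}}$ is orthonormal. We study
$$\min_{\mathrm W\in\mathcal S}\ g(\mathrm W)=\ell(P),\qquad P=W_N\cdots W_1 .$$
Here $\ell(P)=L(PX;Y)$ is the loss on data $(X,Y)$. We assume that $\ell$ is real analytic, which covers least squares and cross entropy. For whitened data, $XX^\top=I$, the squared loss equals $\frac12\|P-Z\|_F^2$ up to a constant, where $Z=YX^\top$. We denote the set of attainable products by $\mathcal M$.

**Definition 1 (Width invariants).** Layer $i$ is *narrowing* if $d_i<d_{i-1}$ and *widening* if $d_i>d_{i-1}$. Put $c_i=\max(d_{i-1}-d_i,0)$ and
$$r=\min_{0\le i\le N} d_i,\qquad k=d_0-\sum_ic_i=\frac12\Big(d_0+d_N-\sum_i|d_i-d_{i-1}|\Big).$$
If no narrowing layer precedes a widening layer, put $h=\infty$. Otherwise, let $a$ be the first narrowing layer and $b$ the last widening layer, and put
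$$h=d_a-\sum_{a<i<b}c_i .$$

Note that $k\le r\le n:=\min(d_0,d_N)$.

**Definition 2 (Data model).** We call $\ell$ a *$\nu$-regular loss with teacher* $P^\star\in\mathcal M$, where $0<\nu\le1$, if $\ell(P^\star)=0$, $\nabla\ell(P^\star)=0$, and $\nu I\preceq\nabla^2\ell\preceq I$ on the unit ball.

After scaling, this includes noiseless least squares with any $X$ of full row rank. For whitened data, it also includes analytic losses that are minimized at the teacher's output and globally satisfy the restricted correlated gradient condition of [1]. If that condition has parameters $\alpha,\beta$, then $\nu$ is the ratio of the roots of $\beta x^2-x+\alpha$.

**Stiefel manifold.** The normal space at $W_i$ consists of the matrices $W_iS$ with $S$ symmetric if $W_i$ has orthonormal columns, and of the matrices $SW_i$ if it has orthonormal rows. In both cases, a normal vector $\Gamma$ satisfies
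$$W_i^\top\Gamma\text{ and }\Gamma W_i^\top\text{ are symmetric},\qquad \Gamma=W_iW_i^\top\Gamma=\Gamma W_i^\top W_i. \tag{1}$$
Put $F_i=W_i\cdots W_1$ and $A_i=W_N\cdots W_{i+1}$, with empty products equal to $I$. The projector $\Pi_i=I-W_i^\top W_i$ onto $\ker W_i$ has rank $c_i$. Telescoping gives
$$D:=I-P^\top P=\sum_{i=1}^NF_{i-1}^\top\Pi_iF_{i-1}. \tag{2}$$
Every summand is positive semidefinite, so
$$W_i^\top F_ix=F_{i-1}x\qquad\text{for all }x\in\ker D\text{ and all }i. \tag{3}$$

**Riemannian gradient descent.** Write $G=\nabla\ell(P)$. The Euclidean gradient of layer $i$ is $A_i^\top GF_{i-1}^\top$. Let $\xi_i$ be its tangent component, and put $\xi=(\xi_i)$ and $\eta=\|\xi\|_F$. As in [1], we use the polar retraction. One step $\mathcal R:\mathcal S\to\mathcal S$ of RGD simultaneously replaces each $W_i$ by the polar factor $W_i^+$ of $W_i-\mu\xi_i$. We write $g_t$ and $\eta_t$ for the values at the iterate $\mathrm W^{(t)}$.

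## III. Landscape Analysis

**Attainable products.** We begin with a description of $\mathcal M$. It is a rectangular analogue of the factorization into partial isometries of Kuo and Wu [10].

**Lemma 1.** $\mathcal M=\{P:\ \|P\|\le1,\ \operatorname{rank}P\le r,\ m(P)\ge k\}$.

*Proof.* The first two conditions are clearly necessary. By (2), $\operatorname{rank}D\le\sum_ic_i=d_0-k$, which is the third.

For sufficiency we use induction on $N$, the case $N=1$ being immediate. Let $k',r'$ be the invariants of the first $N-1$ layers. If $c_N=0$, choose $W_N$ with range containing that of $P$, and apply the hypothesis to $W_N^\top P$.

If $c_N>0$, then $k'=k+c_N$. Write $P^\top P=\sum_jp_j^2v_jv_j^\top$ with $p_j$ nonincreasing. Append to $P$ the rows $(1-p_j^2)^{1/2}v_j^\top$ for $m(P)<j\le k'$, and then zero rows until $c_N$ rows have been added. The resulting matrix $P'$ lies in the unit ball, has $m(P')\ge k'$, and has rank at most $\max(r,k')\le r'$. Apply the hypothesis to $P'$ and take $W_N=[I\ \ 0]$. ∎

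**Removing the constraints.** The next lemma will serve both for critical points and for a transversality argument.

**Lemma 2.** Let $\Gamma_i$ be normal at $W_i$ for each $i$, and suppose that $\Gamma_iW_i^\top=W_{i+1}^\top\Gamma_{i+1}$ for $1\le i<N$. Then $S=W_1^\top\Gamma_1$ is symmetric, $DS=0$, and $\Gamma_i=F_iSF_{i-1}^\top$.

*Proof.* Put $S_0=S$ and $S_i=\Gamma_iW_i^\top$, so that $S_{i-1}=W_i^\top\Gamma_i$. By (1), these matrices are symmetric and $\Gamma_i=W_iS_{i-1}=S_iW_i$. Hence $S_i=W_iS_{i-1}W_i^\top$, which gives the formula for $\Gamma_i$.

The range of $S_{i-1}$ lies in that of $W_i^\top$, on which $W_i$ is isometric. Since $W_iS_{i-1}=S_iW_i$, it is mapped into the range of $S_i$. Thus $P$ is isometric on the range of $S$, that is, $DS=0$. ∎

**Lemma 3.** Let $\mathrm W\in\mathcal S$ have $\|P\|<1$. There is a smooth map into $\mathcal S$, defined on a neighborhood of $\mathrm W$ in the space of *all* weight tuples, that fixes $\mathrm W$ and preserves the product.

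*Proof.* For $\mathrm V\in\mathcal S$ and invertible $T_1,\dots,T_{N-1}$, put
$$\Psi(\mathrm V,T)=(T_iV_iT_{i-1}^{-1})_{i=1}^N,\qquad T_0=I,\quad T_N=I .$$
This tuple has the same product as $\mathrm V$. Let $(\Gamma_i)$ be orthogonal to the range of the differential of $\Psi$ at $(\mathrm W,I)$. Varying $V_i$ shows that $\Gamma_i$ is normal. Varying $T_i$ shows that $\Gamma_iW_i^\top=W_{i+1}^\top\Gamma_{i+1}$. Since $D$ is invertible, Lemma 2 gives $\Gamma_i=0$ for all $i$.

Thus $\Psi$ is a submersion at $(\mathrm W,I)$. The first component of a local right inverse is the required map. ∎

On the boundary of the unit ball, any unit singular value that is not forced by the widths can be lowered at second order.

**Lemma 4.** Suppose $m(P)>k$, and let $x\in\ker D$ be a unit vector. There is a smooth curve in $\mathcal S$ through $\mathrm W$ along which
$$P(s)=P-\tfrac{s^2}{2}Pxx^\top+O(s^3).$$

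*Proof.* Consider the linear map $(y_i)\mapsto\sum_iF_{i-1}^\top y_i$ on $\prod_i\ker W_i$. Its domain has dimension $d_0-k$. By (2), its product with its adjoint is $D$, so its rank is $d_0-m(P)$. Its kernel therefore contains a tuple with $\sum_i\|y_i\|^2=1$.

Put $x_i=F_ix$. By (3), $x_{i-1}\perp y_i$ and $F_i^\top x_i=x$. Replace $W_i$ by
$$W_i\exp\big(s(y_ix_{i-1}^\top-x_{i-1}y_i^\top)\big)=W_i-s\,x_iy_i^\top-\tfrac{s^2}{2}\|y_i\|^2x_ix_{i-1}^\top+O(s^3).$$
The linear term of the product is $-s\,x_N(\sum_iF_{i-1}^\top y_i)^\top=0$. The cross term of layers $i<j$ contains the factor $y_j^\top x_{j-1}=0$. The remaining quadratic terms sum to $-\frac{s^2}2x_Nx^\top$. ∎

**Optimality conditions.** A point is *second-order critical* if $g'(0)=0$ and $g''(0)\ge0$ along every smooth curve through it. To treat two cases at once, call a point a *trap* if it is a local minimizer, or if $h\ge r$ and it is second-order critical.

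We use one result on unconstrained networks [8, Prop. 9]: for a smooth loss, if the product at a local minimizer has rank below the smallest width, then $\nabla\ell$ vanishes at that product.

**Lemma 5.**

1. At any critical point, $G=PS+G_0$, where $S$ is symmetric, $DS=0$, $P^\top G_0=0$ and $G_0P^\top=0$.
2. At a trap with $m(P)>k$, we have $S\preceq0$.
3. At a trap with $\operatorname{rank}P<r$, we have $G_0=0$.

*Proof.* At a critical point, the Euclidean gradients $\Gamma_i=A_i^\top GF_{i-1}^\top$ satisfy the hypotheses of Lemma 2, with $S=P^\top G$. Hence $P^\top PS=S$ and $GP^\top=\Gamma_NW_N^\top=PSP^\top$. This proves part 1.

For part 2, Lemma 4 gives $x^\top Sx\le0$ for all $x\in\ker D$, and $\ker D$ contains the range of $S$.

For part 3, put $E_i=F_i\ker D$. By (3), $W_i$ maps $E_{i-1}$ isometrically onto $E_i$, and maps $E_{i-1}^\perp$ into $E_i^\perp$. Freeze the first blocks. The second blocks form an orthonormal network whose product has norm below one and whose loss has gradient $G_0$ at that product. Its widths, its rank, $r$ and $h$ are all smaller by $m(P)<r$.

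We may therefore assume $\|P\|<1$, and must show $G=0$. By Lemma 3, the point is a local minimizer, or respectively second-order critical, for the *unconstrained* problem. For a local minimizer, the result quoted from [8] applies. It remains to treat a second-order critical point with $h\ge r$.

If $h=\infty$, some $j$ has $F_{j-1}$ injective and $A_j$ surjective. Then $A_j^\top GF_{j-1}^\top=0$ gives $G=0$.

If $h<\infty$, write
$$P=BMC,\qquad B=A_bW_b,\quad M=W_{b-1}\cdots W_{a+1},\quad C=W_aF_{a-1}. \tag{4}$$
Since $A_b$ is surjective and $F_{a-1}$ is injective, unconstrained changes of $W_b$ and $W_a$ produce arbitrary changes of $B$ and $C$. Lemma 1, applied to the middle layers, gives $\operatorname{rank}M\ge h>\operatorname{rank}P$. So either $B$ is not injective on the range of $M$, or $C^\top$ is not injective on the range of $M^\top$.

The two cases are transposes of each other. In the first, choose $x$ with $w=Mx\neq0$ and $Bw=0$. For any vectors $u,v$ and any scalar $\gamma$,
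$$(B+s\,uw^\top)M(C+\gamma s\,xv^\top)=P+s\,uw^\top MC+\gamma s^2\|w\|^2uv^\top .$$
The second derivative of the loss is affine in $\gamma$, with slope $2\|w\|^2u^\top Gv$. It is nonnegative for all $\gamma$, so $G=0$. ∎

**Main results.**

**Theorem 1 (Landscape).**

(a) Suppose the widths are not all equal. For $\ell(P)=\frac12\|P-Z\|_F^2$ with any $Z$, every trap is a global minimizer.

(b) For such widths, the same holds for every $\nu$-regular loss with $\nu>1/2$. This statement fails if $1/2$ is replaced by a smaller constant.

(c) If $k\le0$ and $r=n$, then for every convex $\ell$, the product at every trap minimizes $\ell$ over the unit ball. For all other widths, some strongly convex quadratic loss has a local minimizer that is not global.

(d) If $h<r$, then for some $Z\in\mathcal M$ the loss in (a) has a second-order critical point that is not a global minimizer.

*Proof.* (a) At a trap, $Z=P(I-S)-G_0$. Choose right singular vectors of $P$ that diagonalize $S$, and use a singular value decomposition of $-G_0$ on the kernels of $P$ and $P^\top$. This gives orthonormal families $(u_j)$ and $(v_j)$ with
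$$P=\sum_{j\le n}p_ju_jv_j^\top,\qquad Z=\sum_{j\le n}z_ju_jv_j^\top .$$
By Lemma 5:

- If $0<p_j<1$, then $z_j=p_j$.
- If $p_j=0$, then $z_j\ge0$, with equality when $\operatorname{rank}P<r$.
- If $p_j=1$ and $m(P)>k$, then $z_j\ge1$.

Rotations of the input and output can be absorbed into $W_1$ and $W_N$. Rotating the planes $(u_i,u_j)$ and $(v_i,v_j)$ by the same angle $s$ changes the loss by $(p_i-p_j)(z_i-z_j)\sin^2s$. Hence we can order the indices so that both $(p_j)$ and $(z_j)$ are nonincreasing.

We claim that $z_n\ge0$. The list above proves this unless $m(P)=k=n$. In that case $|d_0-d_N|=\sum_i|d_i-d_{i-1}|>0$, so one of the two families is not a basis. Rotating its last vector towards an unused direction changes the loss by $z_n(1-\cos s)$, which proves the claim.

Thus the $z_j$ are the singular values of $Z$. Moreover, $p_j=1$ for $j\le k$, $p_j=\min(z_j,1)$ for $k<j\le r$, and $p_j=0$ for $j>r$. By Lemma 1 and Mirsky's inequality, $P$ is a nearest point to $Z$ in $\mathcal M$.

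(b) We compare with a projected gradient step, as is done for rank constraints in [11]. Let $P$ be the product at a trap. On the unit ball,
$$\ell(P')\le\ell(P)+\langle G,P'-P\rangle+\tfrac12\|P'-P\|_F^2,$$
with equality at $P'=P$. So the point is also a trap for the right side, and by (a) it minimizes the right side over $\mathcal M$. Taking $P'=P^\star$ gives
$$\nu\|P-P^\star\|_F^2\le\langle G,P-P^\star\rangle\le\tfrac12\|P-P^\star\|_F^2 ,$$
whence $P=P^\star$.

For sharpness, take widths $(1,2)$ and $\ell(p)=\frac\nu2(p_1-1)^2+\frac12p_2^2$. On the unit circle this is a function of $p_1$ with derivative $1-2\nu$ at $p_1=-1$. So $(-1,0)$ is a spurious local minimizer when $\nu<1/2$.

(c) Let $k\le0$ and $r=n$. At a trap, $G_0=0$, either by Lemma 5 or because $P$ has full rank. Also $S\preceq0$, either by Lemma 5 or because $m(P)=0$. Write $S=\sum_j\lambda_jx_jx_j^\top$ with unit vectors $x_j\in\ker D$ and $\lambda_j\le0$. For $\|P'\|\le1$,
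$$\langle G,P'-P\rangle=\sum_j\lambda_j\big(\langle Px_j,P'x_j\rangle-1\big)\ge0 .$$
Convexity now gives optimality.

For all other widths, the compact set $\mathcal M$ is not convex. If $k\ge1$, it is symmetric and omits $0$. If $r<n$, its convex hull contains matrices of rank above $r$. Choose $P_0,P_1\in\mathcal M$ and a point $P_2\notin\mathcal M$ between them. Let $\mathcal L$ be their line, and put
$$\ell(P)=\|P-P_0\|_F^2+\Lambda\operatorname{dist}^2(P,\mathcal L).$$
For large $\Lambda$, we have $\ell>\ell(P_1)$ wherever $\mathcal M$ meets the hyperplane through $P_2$ orthogonal to $\mathcal L$. Minimize $\ell$ over the part of $\mathcal M$ in the closed half-space containing $P_1$. The minimum is positive and is attained off the hyperplane. Any factorization of a minimizing matrix is a spurious local minimizer of $g$.

(d) Consider the widths $d_i-r+1$, for which $h$ becomes nonpositive. By Lemma 1, we can take $M=0$ in (4). Since layer $a$ narrows and layer $b$ widens, we can also arrange $Cv=0$ and $u^\top B=0$ for unit vectors $u,v$.

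Now add an identity block of size $r-1$ to every layer, pad $u,v$ with zeros, and put $Z=P+uv^\top\in\mathcal M$. Along any curve through this point,
$$g(s)=\tfrac12+s^2\big(\tfrac12\|\dot P\|_F^2-u^\top\dot BM\dot Cv\big)+O(s^3).$$
Here $M=I\oplus0$, so $\|u^\top\dot BM\|=\|u^\top\dot P\|$, $\|M\dot Cv\|=\|\dot Pv\|$, and $u^\top\dot Pv=0$. Therefore
$$u^\top\dot BM\dot Cv\le\|u^\top\dot P\|\,\|\dot Pv\|\le\tfrac12\|\dot P\|_F^2 .$$
The point is second-order critical with loss $1/2$, while the minimum is zero. ∎

The exception in (a) is necessary. With equal widths, $\det P$ is locally constant, and the components with the wrong sign contain spurious minimizers. For unequal widths, (a) and (d) show that the squared loss has only strict saddles for all targets exactly when $h\ge r$. In the notation of [1], the condition in (b) is $\alpha\beta>2/9$.

## IV. Convergence Analysis

**Lemma 6 (Descent).** If $\nabla^2\ell\preceq I$ on the unit ball, then $\|\mathrm W^+-\mathrm W\|_F\le\mu\eta$ and
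$$g(\mathrm W^+)\le g(\mathrm W)-\mu\eta^2+\tfrac N2(1+\|G\|_F)\mu^2\eta^2 .$$

*Proof.* Put $U_i=W_i^+-W_i$. The singular values of $W_i-\mu\xi_i$ are $(1+\mu^2\sigma_j^2(\xi_i))^{1/2}\ge1$. Hence $W_i^+$ is its projection onto the convex unit ball, and
$$\|U_i\|_F\le\mu\|\xi_i\|_F,\qquad \|U_i+\mu\xi_i\|_F\le\tfrac12\mu^2\|\xi_i\|_F^2 .$$
Telescoping the product gives $\|P^+-P\|_F^2\le N\mu^2\eta^2$ and
$$\Big\|P^+-P-\sum_iA_iU_iF_{i-1}\Big\|_F\le\sum_{i<j}\|U_i\|_F\|U_j\|_F\le\tfrac{N-1}2\mu^2\eta^2 .$$
Insert these bounds into $\ell(P^+)\le\ell(P)+\langle G,P^+-P\rangle+\frac12\|P^+-P\|_F^2$. ∎

**Gradient inequality.** In Lemma 7 and Theorems 2 and 3, $\ell$ is $\nu$-regular and its teacher $P^\star$ has rank $r$. Put $m=m(P^\star)$, and define the *excess* of the teacher by
$$e=m-\max(k,0)\ge0 .$$
Let $\tau^2$ be the smallest of the numbers $\sigma^2$ and $1-\sigma^2$ over the singular values $\sigma\in(0,1)$ of $P^\star$. If there are none, put $\tau=1$.

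**Lemma 7.** If $\varepsilon:=\|P-P^\star\|_F\le\nu\tau^2/12$, then
$$\tfrac\nu2\,\varepsilon^2\le\eta\,\big(6\varepsilon/\tau+e^{1/4}\varepsilon^{1/2}\big).$$

*Proof.* Choose bases in which $P$ is diagonal, with nonincreasing entries $p_j\ge0$ and $p_j=0$ for $j>r$. By Mirsky's inequality, $p_j\ge\tau-\varepsilon$ and $p_j^2\ge\tau^2/2$ for $j\le r$. Likewise $1-p_j^2\ge\tau^2-2\varepsilon\ge\tau^2/2$ for $j>m$.

By (1), $P^\top GF_{i-1}^\top\Pi_i=F_i^\top\xi_i\Pi_i$. Summing squared norms and using (2), we get
$$\sum_{i,j}p_i^2(1-p_j^2)G_{ij}^2\le\eta^2 . \tag{5}$$
Again by (1),
$$K:=GP^\top-PG^\top=\xi_NW_N^\top-W_N\xi_N^\top,\qquad\|K\|_F\le2\eta . \tag{6}$$
Put $\Delta=P-P^\star$. We have $\|G\|_F\le\varepsilon$ and $\langle G,\Delta\rangle\ge\nu\varepsilon^2$. We split this inner product into three groups of entries.

*Both indices above $r$.* The leading $r\times r$ block of $P^\star$ has smallest singular value at least $\tau-2\varepsilon\ge\tau/2$. Its Schur complement vanishes, since $P^\star$ has rank $r$. The Frobenius norms of the two off-diagonal blocks have product at most $\varepsilon^2/2$. So the trailing block has Frobenius norm at most $\varepsilon^2/\tau$, and contributes at most $\varepsilon^3/\tau$.

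*Smaller index at most $r$, larger index above $m$.* For such indices $i\le j$, the numbers $p_i^2$ and $1-p_j^2$ are at least $\tau^2/2$ and sum to at least one. Their product is thus at least $\tau^2/4$. By (5), these entries $G_{ij}$ have total norm at most $2\eta/\tau$.

For $j>i$ we have $p_iG_{ji}=K_{ji}+p_jG_{ij}$, with the last term absent if $j>r$. By (6), these entries $G_{ji}$ have total norm at most $4\eta/\tau$. The group contributes at most $5\eta\varepsilon/\tau$.

*Both indices at most $m$.* Denote leading $m\times m$ blocks by hats, and write $\hat\Delta=(\hat P-I)-Q$ with $Q=\hat P^\star-I$. Mirsky's inequality gives $\|\hat P-I\|_F\le\varepsilon$. By Lemma 1, at most $e$ of $p_1,\dots,p_m$ differ from one. They are all at least $11/12$, so $1-p_j\le p_j^2(1-p_j^2)$. By (5) and Cauchy–Schwarz,
$$|\langle\hat G,\hat P-I\rangle|\le\eta\Big(\sum_{j\le m}(1-p_j)\Big)^{1/2}\le\eta\,e^{1/4}\varepsilon^{1/2}.$$

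Next we show that $Q$ is nearly skew-symmetric. The matrix $D^\star=I-P^{\star\top}P^\star$ has rank $d_0-m$ and satisfies $\|D^\star-D\|_F\le2\varepsilon$. Its trailing block of size $d_0-m$ has eigenvalues at least $\tau^2-4\varepsilon\ge\tau^2/2$. The Schur complement of that block vanishes, so $\|\hat D^\star\|_F\le4\varepsilon^2/\tau^2$.

Let $\tilde Q$ be the first $m$ columns of $P^\star$ minus those of the identity. Then $\|\tilde Q\|_F\le2\varepsilon$ and $Q+Q^\top=-\hat D^\star-\tilde Q^\top\tilde Q$. Thus the symmetric part of $Q$ has Frobenius norm at most $4\varepsilon^2/\tau^2$. Its skew part has norm at most $\varepsilon$. By (6), the skew part of $\hat G$ has norm at most $\eta+\varepsilon^2$. Hence
$$|\langle\hat G,Q\rangle|\le\eta\varepsilon+\varepsilon^3+4\varepsilon^3/\tau^2 .$$

Adding the three groups gives $\nu\varepsilon^2\le\eta(6\varepsilon/\tau+e^{1/4}\varepsilon^{1/2})+6\varepsilon^3/\tau^2$. The last term is at most $\nu\varepsilon^2/2$. ∎

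**Main results.**

**Theorem 2 (Upper bounds).** Let $0<\mu\le1/(2N)$ and $g_0\le\nu^3\tau^4/288$. Then RGD converges to a point with product $P^\star$, and for $t\ge1$,
$$g_t\le\Big(1-\frac{\mu\nu^2\tau^2}{144}\Big)^tg_0\quad\text{if }e=0,\qquad\quad g_t\le e\Big(\frac{52}{\mu\nu^2t}\Big)^2\quad\text{if }e\ge1 .$$

*Proof.* We have $\frac\nu2\varepsilon^2\le g\le\frac12\varepsilon^2$. As long as $g_t\le\nu^3\tau^4/288$, Lemma 7 applies and $\|G\|_F\le1$. Lemma 6 then gives $g_{t+1}\le g_t-\frac\mu2\eta_t^2$, so the condition persists.

If $e=0$, Lemma 7 gives $\eta^2\ge\nu^2\tau^2g/72$, which proves the first bound. If $e\ge1$, use $6\varepsilon/\tau\le\sqrt{3\varepsilon}$ to obtain $\eta^2\ge\nu^2g^{3/2}/(13\sqrt e)$. Then $g_t^{-1/2}$ increases by at least $\mu\nu^2/(52\sqrt e)$ per step, which proves the second.

In both cases $\eta_t$ is at least a constant times $g_t^{3/4}$. Since $g_t^{1/4}-g_{t+1}^{1/4}\ge\frac\mu8g_t^{-3/4}\eta_t^2$, the path has finite length, and
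$$\|\mathrm W^{(t)}-\mathrm W^{(\infty)}\|_F\le\sum_{s\ge t}\mu\eta_s=O(g_t^{1/4}). \tag{7}$$
∎

**Theorem 3 (Lower bound).** Let $0<\mu\le1/(2N)$ and $e\ge1$. For almost every initialization in $\mathcal S$,
$$\liminf_{t\to\infty}t^2g_t>0 .$$

*Proof.* Let $\mathcal Z=\{\mathrm W\in\mathcal S:P=P^\star\}$. If an orbit never enters the region of Theorem 2, its loss is bounded away from zero. So we need only consider orbits that converge to a point of $\mathcal Z$.

*Step 1: the dimension of $\mathcal Z$.* Let $J$ be the differential of the product map on $\mathcal S$ at a point of $\mathcal Z$. Part 1 of Lemma 5, applied to linear losses, shows that every matrix orthogonal to the range of $J$ has the form $P^\star S+G_0$ given there.

Conversely, all such matrices are orthogonal to that range. Indeed, for a unit vector $x\in\ker D^\star$, the function $\langle P^\star xx^\top,P\rangle$ is maximal on $\mathcal Z$. Also, nearby products have rank exactly $r$, and $G_0$ is normal to the manifold of rank-$r$ matrices. Hence $J$ has a constant rank $q$ on $\mathcal Z$.

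The compact algebraic set $\mathcal Z$ is a finite union of smooth manifolds, whose tangent spaces lie in $\ker J$. Suppose one of these tangent spaces equals $\ker J$. Since $e\ge1$, Lemma 4 applies at that point, and its curve has the same velocity as some curve in $\mathcal Z$. The second derivatives of $P$ along the two curves differ by an element of the range of $J$. But their difference is $-P^\star xx^\top$, which is nonzero and orthogonal to that range. This contradiction shows that
$$\dim\mathcal Z+q<\dim\mathcal S . \tag{8}$$

*Step 2: a recursion for the gradient.* On $\mathcal Z$, the Hessian of $g$ is $H=J^*\nabla^2\ell(P^\star)J$. It has rank $q$ and norm at most $N$. By compactness, there is $c\in(0,1/4]$ such that all nonzero eigenvalues of $\mu H$ lie in $[2c,1/2]$ throughout $\mathcal Z$.

Let $\zeta$ be the distance from $\mathrm W$ to $\mathcal Z$. Evaluate $J$ and $H$ at a nearest point $\bar{\mathrm W}$, extending them by zero on the normal space, and put $y=\mathrm W-\bar{\mathrm W}$. Taylor expansion gives, uniformly near $\mathcal Z$,
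$$\Delta=Jy+O(\zeta^2),\qquad\xi=Hy+O(\zeta^2),$$
$$\xi=J^*G+O(\zeta\varepsilon),\qquad\xi^+=(I-\mu H)\xi+O(\zeta\eta).$$
The first line gives $\varepsilon=O(\eta+\zeta^2)$, because $\|Jy\|_F=O(\|Hy\|_F)$. By the second line, the component of $\xi$ in $\ker H$ is $O(\zeta\varepsilon)$. Therefore, for all large $t$,
$$\eta_{t+1}\le(1-c)\eta_t+O(\zeta_t^3),\qquad\zeta_{t+1}\ge\zeta_t-\mu\eta_t . \tag{9}$$

*Step 3: a dichotomy.* Put $\omega_t=\zeta_t-2\mu\eta_t/c$. By (9),
$$\omega_{t+1}\ge\omega_t+\mu\eta_t-O(\zeta_t^3).$$
If $\omega_t>0$, then $\zeta_t^3=O(\omega_t^3+\eta_t^3)$. For large $t$ this gives $\omega_{t+1}\ge\omega_t-O(\omega_t^3)>0$, and so $\omega_{t+1}^{-2}\le\omega_t^{-2}+O(1)$. Thus, if $\omega_t>0$ for one sufficiently large $t$, then $\zeta_t\ge\omega_t=\Omega(t^{-1/2})$ from then on. By (7), $g_t=\Omega(t^{-2})$.

Otherwise $\zeta_t\le2\mu\eta_t/c$ for all large $t$. Then (9) shows that the iterates converge at rate $O(\rho^t)$, where $\rho=1-c/2$. Call such an orbit *fast*.

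*Step 4: fast orbits start in a null set.* We use the standard Lyapunov–Perron estimate. Work in a chart modeled on the tangent space at a point of $\mathcal Z$, with $H$ the Hessian there. Consider two orbits $w+y_t$ and $w'+y_t'$, where $w,w'\in\mathcal Z$ are within $\delta$ of the center and $\|y_t\|,\|y_t'\|\le\delta\rho^t$. Put $\Theta=\sup_t\rho^{-t}\|y_t-y_t'\|$. Since $\mathcal R$ is smooth and fixes $w$ and $w'$,
$$y_{t+1}-y'_{t+1}=(I-\mu H)(y_t-y_t')+O\big(\delta\rho^t(\Theta+\|w-w'\|)\big).$$
Sum this recursion forward on the range of $H$, and backward from infinity on its kernel. Let $\pi$ be the projector onto the range. As $1-2c<\rho<1$, we obtain
$$\Theta\le\|\pi(y_0-y_0')\|+O(\delta)(\Theta+\|w-w'\|).$$
For small $\delta$, the starting point $w+y_0$ is therefore a Lipschitz function of $(w,\pi y_0)$. By (8), these starting points form a null set.

Finitely many such neighborhoods cover $\mathcal Z$, and every fast orbit eventually enters one of the resulting null sets. The map $\mathcal R$ is analytic, preserves the components of $\mathcal S$, and has invertible differential $I-\mu H$ on $\mathcal Z$. On each component meeting $\mathcal Z$, its differential is thus invertible almost everywhere, so preimages of null sets are null. ∎

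**Theorem 4 (Global convergence).** Suppose $h\ge r$, and suppose the widths and the loss satisfy the hypotheses of Theorem 1(a), (b) or the first part of (c). For every sufficiently small $\mu>0$, RGD converges to a global minimizer from almost every initialization. In particular, this holds almost surely when the layers are drawn independently and uniformly.

*Proof.* After scaling $\ell$, Lemma 6 gives, for small $\mu$,
$$g_t-g_{t+1}\ge\tfrac\mu2\eta_t^2\ge\tfrac12\eta_t\|\mathrm W^{(t+1)}-\mathrm W^{(t)}\|_F .$$
Since $g$ is analytic and $\mathcal S$ is compact, the Łojasiewicz argument of [12] shows that every orbit converges. Its limit is critical because $\eta_t\to0$.

For small $\mu$, the map $\mathcal R$ is $C^1$-close to the identity, so its differential is everywhere invertible. For such a map, the points that converge to a fixed point with an eigenvalue of modulus above one form a null set [13, Thm. 2]. At a critical point, the differential of $\mathcal R$ is $I-\mu\operatorname{Hess}g$. Hence almost every limit is second-order critical, and Theorem 1 applies. ∎

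The closest convergence result is that of [1]. With a free layer, it needs $O(N^2\kappa^2\log(1/\epsilon))$ iterations, where $\kappa$ is the condition number of the teacher, and its neighborhood shrinks with $N$. Without a free layer, Theorem 2 needs $O(N\nu^{-2}\tau^{-2}\log(1/\epsilon))$ iterations when $e=0$, from a loss level independent of $N$. Teachers of rank $r$ with $e=0$ are open and dense in $\mathcal M$.

Two layers with a wide middle form a Burer–Monteiro factorization with block-diagonal constraints. For these, the positive statement in Theorem 1(c) is essentially known [14]. Parts (a), (c) and (d) are the fully constrained counterparts of results in [6]–[9]. The rate $t^{-2}$ also occurs in overparameterized symmetric matrix factorization [15], [16]. Identity (2) explains the link: it is a symmetric factorization of $I-P^\top P$ whose rank can exceed that of $D^\star$ by exactly $e$.

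## V. Examples

Let $d_0=d_N=d$, and take the step size sufficiently small.

**One wide layer.** The widths $(d,2d,d)$ have $k=0$ and $h=\infty$. RGD almost surely minimizes any convex analytic loss over the unit ball. For a regular loss with an invertible teacher of norm below one, the convergence is eventually linear.

**One extra neuron, used repeatedly.** The widths $(d,d+1,d,\dots,d+1,d)$ with $N=2p\ge4$ have $k=d-p$ and $h=d-p+2$. Spurious local minima are absent for all convex losses exactly when $N\ge2d$. Non-strict saddles of the squared loss occur, for some target, exactly when $N\ge6$.

**An orthogonal teacher.** Let $P^\star$ be orthogonal, and take the squared loss on whitened data. If all widths are equal, a uniform initialization has the wrong determinant with probability $1/2$, and RGD cannot change it. Every other architecture that represents $P^\star$ has $r=d$ and $k<d$, hence $e\ge1$. By Theorem 3, its loss is almost surely $\Omega(t^{-2})$. The widths $(d,d+1,d)$ attain this order almost surely, by Theorems 2 and 4. So RGD does not learn this teacher at a linear rate with probability one on any fully orthonormal architecture.

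## VI. Conclusion

In this paper, we have determined when variation in width can replace the free layer of an orthonormal deep linear network. The integers $r$, $k$ and $h$ govern the landscape, and the excess $e$ decides between linear convergence and the rate $t^{-2}$. Our rates assume a teacher of rank $r$, and Theorem 4 does not bound the time needed to reach the local region. When $h<r$, whether RGD almost surely avoids the non-strict saddles is left open.

## References

[1] Z. Qin, X. Tan, and Z. Zhu, "Convergence analysis for learning orthonormal deep linear neural networks," arXiv:2311.14658, 2023.

[2] A. M. Saxe, J. L. McClelland, and S. Ganguli, "Exact solutions to the nonlinear dynamics of learning in deep linear neural networks," *ICLR*, 2014.

[3] M. Cisse, P. Bojanowski, E. Grave, Y. Dauphin, and N. Usunier, "Parseval networks: Improving robustness to adversarial examples," *ICML*, 2017.

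[4] J. Li, F. Li, and S. Todorovic, "Efficient Riemannian optimization on the Stiefel manifold via the Cayley transform," *ICLR*, 2020.

[5] P. Ablin, "Deep orthogonal linear networks are shallow," arXiv:2011.13831, 2020.

[6] K. Kawaguchi, "Deep learning without poor local minima," *NeurIPS*, 2016.

[7] T. Laurent and J. von Brecht, "Deep linear networks with arbitrary loss: All local minima are global," *ICML*, 2018.

[8] M. Trager, K. Kohn, and J. Bruna, "Pure and spurious critical points: A geometric study of linear networks," *ICLR*, 2020.

[9] E. M. Achour, F. Malgouyres, and S. Gerchinovitz, "The loss landscape of deep linear neural networks: A second-order analysis," *J. Mach. Learn. Res.*, 2024.

[10] K.-H. Kuo and P. Y. Wu, "Factorization of matrices into partial isometries," *Proc. Amer. Math. Soc.*, 1989.

[11] W. Ha, H. Liu, and R. F. Barber, "An equivalence between critical points for rank constraints versus low-rank factorizations," *SIAM J. Optim.*, 2020.

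[12] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, 2005.

[13] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid saddle points," arXiv:1710.07406, 2017.

[14] N. Boumal, "A Riemannian low-rank method for optimization over semidefinite matrices with block-diagonal constraints," arXiv:1506.00575, 2015.

[15] N. Xiong, L. Ding, and S. S. Du, "How over-parameterization slows down gradient descent in matrix sensing: The curses of symmetry and initialization," *ICLR*, 2024.

[16] C. Josz and W. Ouyang, "Computing Kurdyka–Łojasiewicz exponents via composition and symmetry," arXiv:2602.22553, 2026.
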